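# Scale-free $H_2$ Almost State Synchronization with Bounded Control Power: When Is Information Exchange Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of identical non-introspective agents driven by white noise can be synchronized to any $H_2$ accuracy by protocols that exchange internal variables. We determine when this exchange is indispensable if one bound on the control power must hold on all directed graphs with a spanning tree. The agents are stabilizable and detectable, and their disturbance channel is matched, left invertible and minimum phase. With the exchange, a single time-varying protocol meets both requirements. Without it, this is possible if and only if the disturbance cannot causally imitate every control input at the output. When it can, every protocol without exchange, even a nonlinear one tailored to the graph, needs power of order at least $\log\log N$ to reach a small fixed error on a directed path of length $N$. Linear time-invariant protocols need order $N$. For agents without eigenvalues in the open right half plane, a protocol tailored to the path attains $O(\log\log N\cdot\log\log\log N)$.

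## I. Introduction

Almost synchronization of a multi-agent system (MAS) means making the effect of disturbances on the differences between agents as small as desired. For white noise this effect is measured by an $H_2$ norm. We consider non-introspective agents, which measure only their outputs relative to their neighbors.

Two kinds of linear design are available. In [2] the protocols exchange no internal variables, but the design uses bounds on the Laplacian spectrum. Liu, Saberi, Stoorvogel and Nojavanzadeh [1] removed these bounds by adding a localized information exchange, although the gain needed for a given accuracy still depends on the graph. The adaptive protocols of [3], [4] avoid this tuning for bounded disturbances and a local error measure. These results leave open whether the exchange is really needed. An agent can send messages by moving its own output, as in Witsenhausen's example [5], so an answer has to cover nonlinear and time-varying protocols.

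Three groups of limitations are close to this question.

1. Coherence bounds for linear feedback on lattices [6], [7].
2. Impossibility results for string stability under bounded deterministic disturbances [8].
3. Limits for chains of Gaussian relays [9], [10]. In particular, Polyanskiy and Wu [10] showed that carrying a bit across $N$ relays with independent noises requires energy of order $\log N$ per relay.

The last bound does not apply to relative measurements, because the noise of each agent enters two consecutive links with opposite signs. We show that this changes the growth rate.

Our contributions are as follows. Call an agent *masked* if its disturbance can causally reproduce the effect of every control input on the output.

- Under Assumption 1 below, any accuracy is attainable with network-independent power when the exchange is available. Without the exchange, it is attainable exactly when the agent is not masked (Theorem 1). The protocols are scale-free and time-varying, and they use a common clock.
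- For masked agents on a directed path and small errors, every protocol without exchange needs power of order at least $\log\log N$. Linear time-invariant (LTI) protocols need order $N$ (Theorem 2).
- Under Assumption 1, and with no eigenvalues in the open right half plane, the first of these bounds is attained up to a factor $\log\log\log N$. Here the agents know $N$ and their positions and share a clock (Theorem 3).

### Notations and Background

A weighted directed graph has weights $a_{ij}\ge0$ and Laplacian $L=[\ell_{ij}]$, with $\ell_{ii}=\sum_{j\ne i}a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\neq i$. If it has a directed spanning tree, zero is a simple eigenvalue of $L$, the other eigenvalues have positive real parts, and $\pi^TL=0$ for a probability vector $\pi$. The directed path $\mathcal P_N$ has nodes $0,\dots,N$ and weights $a_{i,i-1}=1$.

For a random vector $Z$ and a process $v$, put
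$$\|Z\|^2=\mathbf E|Z|^2,\qquad \|v\|_{RMS}^2=\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E|v(t)|^2dt .$$
For a stable LTI system driven by unit white noise, the RMS value of the output is the $H_2$ norm. Unless stated otherwise, constants in $O(\cdot)$ depend only on the agent model and the prescribed accuracy.

We write $D(\cdot\|\cdot)$ for relative entropy and $d_{TV}\in[0,1]$ for total variation distance. Since $x\log x\ge-1/e$,
$$\int\log_+(d\mu/d\lambda)\,d\mu\le D(\mu\|\lambda)+1/e. \tag{1}$$
Let $\nu$ be Wiener measure on $[0,\tau]$, and let $\mathbb H$ be the Cameron–Martin space, with $|z|_{\mathbb H}^2=\int_0^\tau|\dot z|^2dt$. We use two facts from [11, Proposition 1 and Theorem 13].

- **(F1)** If $w$ is a Brownian motion and $Z$ is adapted with paths in $\mathbb H$, then $D(\mathrm{law}(w+Z)\|\nu)\le\frac12\mathbf E|Z|_{\mathbb H}^2$.
- **(F2)** A law $\mu$ can be coupled with $\nu$ so that the difference of the two paths has mean square $\mathbb H$-norm at most $2D(\mu\|\nu)$.

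## II. Problem Formulation

The agents are
$$dx_i=(Ax_i+Bu_i)\,dt+E\,dw_i,\qquad y_i=Cx_i, \tag{2}$$
where $x_i\in\mathbb R^n$ and the $w_i$ are independent standard Brownian motions. Agent $i$ measures
$$\zeta_i=\sum_j\ell_{ij}y_j. \tag{3}$$
With *localized information exchange* it also receives $\hat\zeta_i=\sum_j\ell_{ij}\xi_j$, where $\xi_j$ is an internal variable of agent $j$. Let
$$P_u(s)=C(sI-A)^{-1}B,\qquad P_w(s)=C(sI-A)^{-1}E .$$
The same symbols denote the corresponding operators with zero initial state.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, $0\neq E=BX$ for some matrix $X$, and $(A,E,C,0)$ is left invertible and minimum phase.

These are the agent conditions of [1, Theorem 2], without its restriction on the eigenvalues of $A$.

Let $\zeta_i^\circ=\zeta_i-\ell_{ii}P_uu_i$ be the measurement with the effect of the agent's own input removed. A *non-collaborative protocol* is a family of Borel nonanticipating maps
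$$u_i=\Psi_i(\vartheta,\zeta_i^\circ)$$
from continuous paths to locally square integrable inputs. Here $\vartheta$ is a shared random seed, independent of the disturbances. This includes every feedback from $\zeta_i$ to $u_i$ whose local loop has a unique causal solution for each continuous $\zeta_i^\circ$. Memory, gain and bandwidth are unrestricted.

A protocol has *accuracy $\gamma$* and *power $U$* on a graph if, from zero initial states,
$$\|x_i-x_j\|_{RMS}\le\gamma,\qquad\|u_i\|_{RMS}^2\le U\qquad\text{for all }i,j .$$

**Problem 1.** For each $\gamma>0$, find $U<\infty$ and a protocol, identical for all agents and designed from $(A,B,C,E,\gamma)$ alone, such that on every graph with a directed spanning tree:

- without disturbances, $x_i-x_j\to0$ for all initial conditions;
- with disturbances, the protocol has accuracy $\gamma$ and power $U$.

**Definition 1.** The agent is *masked* if $P_u=P_wQ$ for some proper rational matrix $Q$.

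**Remark 1.** For full-state coupling, $C=I$, masking means $\operatorname{im}B\subseteq\operatorname{im}E$. Every agent with $E=B$ is masked.

## III. Solvability Conditions and Protocol Design

### A. Scale-free design

Let $A_h=e^{Ah}$ and $B_h=\int_0^he^{At}B\,dt$. Both of our protocols use the sampled-data controller
$$\begin{aligned}\chi_i[k+1]&=(A_h+B_hF)\chi_i[k]+hH(\eta_i[k]-C\chi_i[k]),\\ u_i(t)&=F\chi_i[k],\qquad kh\le t<(k+1)h,\end{aligned} \tag{4}$$
with $h,F,H$ from Lemma 1. The value $\eta_i[k]$ is needed only at the end of period $k$. Without the exchange, agents signal by adding short waveforms $\alpha_i\psi$ to $u_i$. One such transmission is a *round* (Lemma 2).

> **Protocol 1.** In period $k$, set $\eta_i^0=C\chi_i[k]$, iterate
> $$\eta_i^{l+1}=\eta_i^l+k^{-1}\big(\zeta_i(kh)-\hat\zeta_i^l\big),\qquad0\le l<k^2,$$
> and use $\eta_i[k]=\eta_i^{k^2}$ in (4).
>
> With the exchange, $\hat\zeta_i^l=\sum_j\ell_{ij}\eta_j^l$.
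>
> Without it, each component of $\hat\zeta_i^l$ is $k^{-2}$ times the reading of one round. In that round $\alpha_j$ is the corresponding component of $k^2\eta_j^l$, and $\int|\psi|^2\le k^{-7}$.

**Theorem 1.** *Consider the MAS (2), (3) under Assumption 1.*

1. *Problem 1 is solvable with localized information exchange.*
2. *It is solvable by a non-collaborative protocol **if and only if** the agent is not masked.*

*Protocol 1 is a solution in both solvable cases.*

The proof uses two lemmas.

**Lemma 1.** *Under Assumption 1, for every $\gamma>0$ there are $h,F,H$ such that (4), applied to a single agent with $\eta[k]=y(kh)$, is exponentially stabilizing and gives $\|x\|_{RMS}\le\gamma/4$.*

*Proof.* As in [1], let $P>0$ solve $A^TP+PA-PBB^TP+I=0$, and put $F=-\rho B^TP$ with $\rho\ge1$. Then
$$(A+BF)P^{-1}+P^{-1}(A+BF)^T=-P^{-2}-(2\rho-1)BB^T .$$
Thus $A+BF$ is Hurwitz, and the Gramian of $(A+BF,E)$ tends to zero as $\rho\to\infty$. Fix a large $\rho$.

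For a detectable, left invertible, minimum phase system, there are gains $H$ that make $A-HC$ Hurwitz and $\|(sI-A+HC)^{-1}E\|_{H_2}$ arbitrarily small [12], [13]. Hence the continuous-time observer-based loop achieves $\|x\|_{RMS}<\gamma/4$.

If $A_{cl}$ is its system matrix, the sampled loop has transition matrix $I+hA_{cl}+O(h^2)$ and noise covariance $h\operatorname{diag}(EE^T,0)+O(h^2)$. It is stable for small $h$, and its Lyapunov equation, divided by $h$, converges to the continuous one. Between samples the state changes by $O(\sqrt h)$ in the norm $\|\cdot\|$. ∎

**Lemma 2 (round).** *Under Assumption 1, every time slot of length $\delta\le1$ supports a waveform $\psi$ with $\int\psi=0$ and $\|\psi\|_{L_2}\le\|X\|$ that has the following properties. Suppose each agent $j$ chooses $\alpha_j$ before the slot and adds $\alpha_j\psi$ to an input that is constant on the slot.*

1. *The state $x_j$ changes by $O(\sqrt\delta\,|\alpha_j|\,\|\psi\|_{L_2})$ in the slot and is unchanged afterwards.*
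2. *From $\zeta_i$, agent $i$ can compute the reading $\sum_j\ell_{ij}(\alpha_j+g_j)$. Here $g_j$ is a standard Gaussian linear functional of the increments of $w_j$ in the slot.*

*If the agent is not masked, we can also arrange that $\|\psi\|_{L_2}\to0$ as $\delta\to0$.*

*Proof.* Choose a rational row $\beta(s)$ with $\beta P_w\ne0$. Multiply it by a polynomial so that it becomes a polynomial row divisible by $p_A(s)=\det(sI-A)$. Then $\beta C(sI-A)^{-1}$ is polynomial, and so are $n_u=\beta P_u$ and $n_w=\beta P_w=n_uX$.

If the agent is not masked, we can also obtain $\deg n_u>\deg n_w$. Indeed, if $P_u=P_wQ$ with $Q$ improper, start from the row of a left inverse of $P_w$ that corresponds to an improper row of $Q$. If there is no rational $Q$, some row annihilates $P_w$ but not $P_u$. Add that row, multiplied by a high power of $s$, to $\beta$.

Write $\partial=d/dt$. For a smooth scalar function $\phi$ supported inside the slot, integration by parts in (2) gives
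$$\int(\beta(-\partial)\phi)\,y_j\,dt=\int(n_u(-\partial)\phi)\,u_j\,dt+\int(n_w(-\partial)\phi)\,dw_j. \tag{5}$$
Take $\phi$ proportional to $\partial p_A(\partial)\phi_0$, where $\phi_0$ is a fixed bump function rescaled to the slot. Normalize it so that $\|n_w(-\partial)\phi\|_{L_2}=1$, and put
$$\psi=(n_u(-\partial)\phi)^T/\|n_u(-\partial)\phi\|_{L_2}^2 .$$
The factor $\partial$ gives $\int\psi=0$, so (5) equals $\alpha_j+g_j$. This proves property 2. The factor $p_A(\partial)$ and the Cayley–Hamilton theorem give $\int e^{-At}B\psi\,dt=0$. With Cauchy–Schwarz, this proves property 1.

Finally,
$$\|\psi\|_{L_2}=\|n_w(-\partial)\phi\|_{L_2}/\|n_u(-\partial)\phi\|_{L_2}\le\|X\|,$$
and this ratio has order $\delta^{\deg n_u-\deg n_w}$ as $\delta\to0$. ∎

*Proof of Theorem 1.* Fix a graph. In this proof $O(\cdot)$ may depend on it, and we omit Kronecker products with identity matrices. We have
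$$y(kh)-\eta^{l+1}=(I-L/k)(y(kh)-\eta^l)+k^{-3}Lg^l,$$
where $g^l=0$ if the exchange is used or the disturbances vanish. For large $k$ the matrix $I-L/k$ is stochastic. The Jordan form of $L$ shows that $M_k=(I-L/k)^{k^2}\to\mathbf 1\pi^T$.

Put $\tilde e[k]=(I-\mathbf 1\pi^T)(x(kh)-\chi[k])$. Since $M_k\mathbf 1=\mathbf 1$,
$$\eta[k]-C\chi[k]=C\tilde e[k]-(M_k-\mathbf 1\pi^T)C\tilde e[k]+\epsilon_k,\qquad\|\epsilon_k\|=O(1/k).$$
Thus $(\chi,\tilde e)$ obeys a linear recursion with convergent coefficients. In the limiting recursion, $(\chi_i+\tilde e_i,\chi_i)$ is the stable loop of Lemma 1 driven by $w_i-\sum_j\pi_jw_j$. The intensity of this noise is at most $2$.

It follows that $(\chi,\tilde e)\to0$ without disturbances. With disturbances, it approaches the solution of the limiting recursion in mean square. The held inputs therefore have at most twice the power of the loop in Lemma 1, whatever the graph. The difference $x_i-x_j$ approaches that loop driven by $w_i-w_j$, so its RMS value is at most $\sqrt2\gamma/4$.

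The iterates $\eta^l$ are bounded in mean square, uniformly in $k$ and $l$. Hence the waveforms in period $k$ have expected energy $O(k^2k^4k^{-7})\to0$, and their effect on the states also vanishes. This proves sufficiency.

Necessity follows from Theorem 2 below, applied to $\mathcal P_N$ with $N\to\infty$. ∎

### B. Lower bounds for masked agents

**Theorem 2.** *Let the agent be masked, with $E\ne0$. There are $c,\gamma_0>0$ and $N_0$, depending only on the agent, such that the following holds for $\gamma\le\gamma_0$ and $N\ge N_0$. Every non-collaborative protocol with accuracy $\gamma$ and power $U$ on $\mathcal P_N$ satisfies*
$$U\ge c\,\gamma^{-2}\log\log N .$$
*If it consists of finite-dimensional LTI controllers, not necessarily identical, then $U\ge c\,\gamma^{-2}N$.*

We first describe the path as a Markov chain. Fix a window $[t_0,t_0+\tau]$ with $\tau\le1$. Condition on the $\sigma$-field $\mathcal F$ generated by the seed and all noises up to $t_0$, and restart time and the noises at $t_0$. Let $q\ge1$ bound the norm of $Q$ on $L_2[0,1]$, and define
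$$W_i(t)=w_i(t)+\int_0^t(Qu_i)(t')\,dt' .$$
Up to $\mathcal F$-measurable terms, masking gives $y_i=P_w\dot W_i$ and $\zeta_i^\circ=P_w(\dot w_i-\dot W_{i-1})$. The input $u_0$ depends only on the seed. For $i\ge1$,
$$W_i=w_i+\Phi_i(w_i-W_{i-1}),\qquad|\Phi_i|_{\mathbb H}^2\le q^2\int_0^\tau|u_i|^2dt,$$
with $\Phi_i$ nonanticipating.

Let $K_i(W,\cdot)$ be the law of $w+\Phi_i(w-W)$ for $w\sim\nu$. Put $\mathcal E_i(W)=\mathbf E|\Phi_i(w-W)|_{\mathbb H}^2$, and let $T_z$ denote translation by $z\in\mathbb H$. Then
$$D(K_i(W,\cdot)\|\nu)\le\tfrac12\mathcal E_i(W), \tag{6}$$
$$D\big(T_zK_i(W,\cdot)\,\|\,K_i(W+z,\cdot)\big)\le\tfrac12|z|_{\mathbb H}^2. \tag{7}$$
Inequality (6) is (F1). For (7), the two laws are the images of $T_z\nu$ and $\nu$ under $w\mapsto w+\Phi_i(w-W-z)$, and $D(T_z\nu\|\nu)=\frac12|z|_{\mathbb H}^2$. This is where non-introspection is used.

We show that a sufficiently long block of agents forgets a shift with a small but controlled probability. Let $\varphi$ be the standard normal density.

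**Lemma 3.** *There is an absolute constant $c_1\ge24$ with the following property. Let $a\ge1$, $M\ge e^{c_1a}$ and $d^2\le a$. If $Z$ is a sum of $M$ independent variables with densities $f_k$, and $\sum_kD(f_k\|\varphi)\le2aM$, then $d_{TV}(Z,Z+d)\le1/4$.*

*Proof.* At least $M/2$ indices have $D(f_k\|\varphi)\le4a$. For these, (1) shows that $f_k$ puts mass at least $1/2$ on $\{f_k\le e^{10a}\varphi\}$. So $f_k$ is an equal mixture of two densities, one of which satisfies $g_k\le\Lambda\varphi$, where $\Lambda=2e^{10a}$.

With probability at least $7/8$, at least $R=\lceil M/8\rceil$ summands are drawn from such components. Adding independent variables does not increase total variation. It therefore suffices to prove the bound $1/8$ for a sum of $R$ variables with densities $g_k\le\Lambda\varphi$. Let $f$ be the density of this sum.

For $t\ne0$ and any $\theta$, the set $\{x:\operatorname{dist}(tx-\theta,2\pi\mathbb Z)\le\epsilon\}$ has Gaussian measure at most $2\epsilon/\min(|t|,1)$. For $\epsilon=\min(|t|,1)/(4\Lambda)$, its $g_k$-measure is at most $1/2$. Hence the characteristic functions satisfy
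$$|\hat g_k(t)|\le1-\tfrac12(1-\cos\epsilon)\le\exp\Big(-\frac{\min(t^2,1)}{80\Lambda^2}\Big).$$
Apply Plancherel's identity, splitting at $|t|=1$ and using $\|g_1\|_{L_2}^2\le\Lambda$. With absolute constants,
$$\|f-f(\cdot-d)\|_{L_2}^2=O\big(d^2\Lambda^3R^{-3/2}+\Lambda e^{-(R-1)/(40\Lambda^2)}\big)=O(\Lambda^4R^{-3/2}).$$
The variance of $f$ is at most $R\Lambda$. So both densities have mass at most $1/16$ outside a common interval of length $O(\sqrt{R\Lambda})$. Cauchy–Schwarz on that interval bounds the total variation by $1/16+O(\Lambda^{9/4}R^{-1/2})$. This is at most $1/8$ for large $c_1$. ∎

**Lemma 4.** *Let $a\ge1$ and $M\ge e^{c_1a}$. Let $K$ be the composition of kernels $K_1,\dots,K_M$ of the above form. Suppose the chain started at $W_0=W$ satisfies $\sum_{k=1}^M\mathbf E\,\mathcal E_k(W_{k-1})\le aM$. Then, whenever $|z|_{\mathbb H}^2\le a$,*
$$d_{TV}\big(K(W,\cdot),K(W+z,\cdot)\big)\le1-e^{-M^3}.$$

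*Proof.* Write $z=d\,\mathbf e$ with $|\mathbf e|_{\mathbb H}=1$. Decompose a path as $V=V^\perp+s(V)\mathbf e$, where $s(V)$ is the Wiener integral of $\dot{\mathbf e}$. Under $\nu$, the variable $s(V)$ is standard normal and independent of $V^\perp$.

Run the chain from $W$. Let $f_k$ be the conditional density of $s(W_k)$ given $(W_{k-1},W_k^\perp)$. By (6) and the chain rule,
$$\mathbf E\sum_kD(f_k\|\varphi)\le aM/2. \tag{8}$$

We resample one coordinate at each step, in the spirit of Ornstein's coupling [14]. Given the whole chain, draw independent $\tilde s_k\sim f_k$ and put $\theta_k=\tilde s_k-s(W_k)$. Let $\mathcal F_k$ be generated by $(W_l,\theta_l)_{l\le k}$. Given $\mathcal F_{k-1}$, the path $W_k+\theta_k\mathbf e$ has law $K_k(W_{k-1},\cdot)$, and $\theta_k$ has mean zero. Moreover,
$$\mathbf E\theta_k^2\le2\,\mathbf E\,s(W_k)^2\le4+4\,\mathbf E\,\mathcal E_k(W_{k-1}).$$

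For $b\in\{0,d\}$ define
$$d_k=b+\sum_{l\le k}\theta_l,\qquad W_k^b=W_k+d_k\mathbf e .$$
Then $\mathbf Ed_k^2\le9aM$. Given $\mathcal F_{k-1}$, the law of $W_k^b$ is $T_{d_{k-1}\mathbf e}K_k(W_{k-1},\cdot)$. By (7), its entropy relative to $K_k(W_{k-1}^b,\cdot)$ is at most $d_{k-1}^2/2$. Let $\sigma_b$ be the law of $W_M^b$, and let $\lambda_b=K(W+b\mathbf e,\cdot)$. Convexity and the chain rule give
$$D(\sigma_b\|\lambda_b)\le5aM^2. \tag{9}$$

By (8), the hypothesis of Lemma 3 holds for $\sum_k\tilde s_k$, given the chain, with probability at least $3/4$. Hence $d_{TV}(\sigma_0,\sigma_d)\le1/2$. For any event $S$, it follows that $\sigma_0(S)\ge1/4$ or $\sigma_d(S^c)\ge1/4$.

Data processing gives $\sigma(S)\log(1/\lambda(S))\le D(\sigma\|\lambda)+\log2$ for all laws $\sigma,\lambda$. With (9), this yields
$$\lambda_0(S)+\lambda_d(S^c)\ge e^{-24aM^2}\ge e^{-M^3}.\qquad∎$$

*Proof of Theorem 2.* Choose a unit vector $v$ with $v^TE\ne0$. For some $c_2>0$ and all $\tau\le1$,
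$$\sigma^2:=\int_0^\tau|v^Te^{At}E|^2dt\ge c_2\tau .$$
Take $\tau=1000\gamma^2/c_2$, and choose $\gamma_0$ so that $\tau\le1$. At the end of the window, $v^Tx_0=x_*+\sigma G$. Here $x_*$ is $\mathcal F$-measurable and $G$ is a standard normal functional of $w_0$. Set
$$\bar a=\frac{\log\log N}{1600c_1},\qquad a=400\bar a,\qquad M=\lceil(\log N)^{1/4}\rceil\ge e^{c_1a},$$
with $N$ so large that $\bar a\ge1$.

*Step 1: a path with little energy loses the sign of $G$.* Work conditionally on $\mathcal F$. Put $a_i=\mathbf E\,\mathcal E_i(W_{i-1})$ and suppose that
$$\frac1{N-1}\sum_{i=1}^{N-1}a_i\le\bar a. \tag{10}$$
Let $\mu_i^\pm$ be the law of $W_i$ given the sign of $G$. Put $\mu_i=(\mu_i^++\mu_i^-)/2$ and $\delta_i=d_{TV}(\mu_i^+,\mu_i^-)$. The sequence $\delta_i$ is nonincreasing. We claim that $\delta_{N-1}\le1/2$. Suppose not.

Following [10], write $\mu_i^+-\mu_i^-=\delta_i(\alpha^+-\alpha^-)$ by the Jordan decomposition. The probability measures $\alpha^\pm$ are at most $4\mu_i$. By (6) and convexity, $D(\mu_i\|\nu)\le a_i/2$. So (1) gives $D(\alpha^\pm\|\nu)\le2a_i+3$. Applying (F2) twice, we can couple $W\sim\alpha^+$ and $W'\sim\alpha^-$ with
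$$\mathbf E|W-W'|_{\mathbb H}^2\le8(2a_i+3).$$

Call $i\in\{1,\dots,N-1-M\}$ *good* if $a_i\le8\bar a$ and $\sum_{k=i+1}^{i+M}a_k\le8\bar aM$. For such an index, $\mathbf E|W-W'|_{\mathbb H}^2\le152\bar a$. The next $M$ steps, started from $\alpha^+$, have expected energy at most $32\bar aM$. By Markov's inequality, Lemma 4 applies to $(W,W')$ with probability at least $1-184/400>1/2$. Thus
$$\delta_{i+M}\le\delta_i\big(1-\tfrac12e^{-M^3}\big).$$
By (10), at least $3(N-1)/4-M\ge N/2$ indices are good. We can select $N/(2M)$ of them at mutual distance at least $M$. Therefore $\delta_{N-1}\le\exp(-Ne^{-M^3}/(4M))$, a contradiction for large $N$.

*Step 2: the resulting error.* Given $\mathcal F$, the state $x_N$ is a function of $(W_{N-1},w_N)$. Under (10), the sign of $v^Tx_N-x_*$ therefore differs from that of $G$ with probability at least $1/4$. On that event, $|x_N-x_0|\ge\sigma|G|$. Since $\mathbf P(|G|\le1/8)\le1/10$, the conditional mean square error at the end of the window is at least $\sigma^2/500\ge2\gamma^2$.

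The expectation of the left side of (10) has long-run average over $t_0$ at most $q^2\tau U$. Markov's inequality gives
$$\gamma^2\ge2\gamma^2(1-q^2\tau U/\bar a).$$
Thus $U\ge\bar a/(2q^2\tau)$, which is the first bound.

*Step 3: LTI protocols.* Let $k_i$ be the impulse response from $\dot w_i$ to $u_i$. Its squared $L_2$ Frobenius norm is at most $U$. The impulse response from $\dot w_0$ to $u_N$ is
$$\pm\,k_N*(Qk_{N-1})*\dots*(Qk_1).$$
On $[0,\tau]$, with weight $e^{-Nt/\tau}$, each factor has $L_1$ norm at most $(q^2U\tau/(2N))^{1/2}$. The unweighted $L_1$ norm of the convolution is then at most $(e^2q^2U\tau/(2N))^{N/2}$.

If $U\le N/(2e^2q^2\tau)$, this is at most $2^{-N}$. The $H_2$ norm from $\dot w_0$ to $x_N-x_0$ is then at least $(\sqrt{c_2}-c_32^{-N})\sqrt\tau$, with $c_3$ depending only on $(A,B)$. This exceeds $\gamma$ for large $N$. ∎

### C. A nearly optimal protocol on the path

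On $\mathcal P_N$, a round gives agent $i$ the reading $(\alpha_i+g_i)-(\alpha_{i-1}+g_{i-1})$. Rounds occupy disjoint slots on a fixed schedule, and agents not involved in a round are silent. The *cost* of a procedure to agent $i$ is the sum of $\mathbf E\alpha_i^2$ over its rounds. Errors are measured in the norm $\|\cdot\|$. Lemmas 5, 6 and 8 construct three procedures, called *hop*, *pass* and *broadcast*.

We treat each output component separately. Write $\det(zI-A_h)=z^n+p_1z^{n-1}+\dots+p_n$ and
$$(\Delta v)[k]=v[k]+p_1v[k-1]+\dots+p_nv[k-n],$$
with all sequences zero for $k<0$. Split the filtered output samples as $\Delta y_i=r_i+b_i$, where $r_i$ is caused by $w_i$ and $b_i$ by the held input.

By Cayley–Hamilton, both terms involve only the last $n$ periods. Thus, for each $k$, the $r_i[k]$ are i.i.d. centered Gaussians with variance bounded in $k$. Agent $i$ knows $b_i$ and $\Delta\zeta_i=(r_i+b_i)-(r_{i-1}+b_{i-1})$.

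> **Protocol 2.** Let $m=\lceil(\log N)^{2n+8}\rceil$ and $T=\lceil\log N\rceil$, and fix a small $\varepsilon_1>0$. Set $u_0=0$. The other agents use (4), with $\eta_i[k]$ computed in period $k$ as follows.
>
> 1. Agents $1,\dots,m$ add up the $\zeta_i(kh)$ by hops of error $m^{-2}$. Their partial sums are their values $\eta_i[k]$.
> 2. A pass of error $m^{-1/2}$ over agents $1,\dots,N$ gives estimates $\hat r_i$ of $r_i-(r_1+\dots+r_i)/i$.
> 3. Agent $m$ clips $\hat r_m+b_m-\Delta\eta_m$ to $[-\sqrt{\log N},\sqrt{\log N}]$ and calls the result $\hat r_0$. It chooses an integer $I[k]$ and a number $|\kappa[k]|\le\varepsilon_1/2$ with $\varepsilon_1I=\hat r_0+\Delta\kappa$. It broadcasts $I[k]$, and agent $i>m$ obtains $\hat I_i[k]$.
> 4. In the first $n$ of every $T$ periods, step 1 is repeated along the whole path with hop error $N^{-2}$, and agent $m$ subtracts $\kappa[k]$ before forwarding. This gives $\eta_i[k]$ for $i>m$. In the other periods, these agents solve $\Delta\eta_i=\hat r_i+b_i-\varepsilon_1\hat I_i$ for $\eta_i[k]$.

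**Theorem 3.** *Let Assumption 1 hold, and let all eigenvalues of $A$ lie in the closed left half plane. Fix $\gamma>0$. For a small $\varepsilon_1$, all large $N$ and sufficiently short slots, the non-collaborative Protocol 2 has accuracy $\gamma$ on $\mathcal P_N$ and power*
$$U=O(\log\log N\cdot\log\log\log N).$$
*If the agent is also masked and $\gamma\le\gamma_0$, the infimal non-collaborative power on $\mathcal P_N$ is therefore $(\log\log N)^{1+o(1)}$.*

We need four lemmas. The first uses classical orthogonal signaling [15].

**Lemma 5 (hop).** *For $\varepsilon\le1/2$, an agent can convey a real variable $v$ to its successor at cost $\|v\|^2+O(\log(1/\varepsilon))$. The mean square error, conditional on the past, is at most $\varepsilon^2$.*

*Proof.* With the receiver silent, a round is a Gaussian channel with noise variance $2$. Fix an integer $R\ge2$. Send $v$ once, and call the noise of that round $g$. Then send the residue of $\operatorname{round}(Rv)$ modulo $R^2$, using one of $R^2$ rounds at amplitude $\sqrt{48\log R}$. Selecting the strongest round gives the wrong residue with probability at most $R^2R^{-6}$.

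The receiver divides the decoded residue class by $R$ and outputs its point nearest to $v+g$. The error is always at most $|g|+R/2$. It is at most $1/(2R)$ if the residue is correct and $|g|<R/4$. Hence its mean square is $O(R^{-2})$, uniformly in $v$. Take $R$ of order $1/\varepsilon$. ∎

In Lemmas 6 and 7, $m$ is any large integer, and at most $2m$ consecutive agents are numbered $1,2,\dots$. We put $n_i=\min(i,m)$ and use a bar for running averages, as in $\bar r_i=(r_1+\dots+r_{n_i})/n_i$.

**Lemma 6 (pass).** *Let the $r_i$ be i.i.d. and centered, with variance at most $1$. Suppose agent $i$ knows $b_i$ and, for $i\ge2$, also $(r_i+b_i)-(r_{i-1}+b_{i-1})$. For $\varepsilon\le1/2$, each agent can estimate $r_i-\bar r_i$ with error at most $\varepsilon$, at cost $\|b_i\|^2+O(\log(1/\varepsilon))$, uniformly in $m$.*

*Proof.* Let $R=\lceil16/\varepsilon^2\rceil$. If $R\le m$, put $\lambda_i=1/\min(i,R)$. Otherwise put $\lambda_i=1/i$ for $i\le m$ and $\lambda_i=0$ for $i>m$. By hopping $b_{i-1}$ and $s_{i-1}$, the agents compute
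$$s_1=0,\qquad s_i=(1-\lambda_i)(s_{i-1}+r_i-r_{i-1}).$$
With exact hops, $r_i-s_i=\lambda_ir_i+(1-\lambda_i)(r_{i-1}-s_{i-1})$. This equals $\bar r_i$ unless $R\le m$ and $i>R$. In that case both quantities are averages with weights at most $1/R$, so they differ in norm by at most $2/\sqrt R\le\varepsilon/2$.

Hops of error $\varepsilon'$ add at most $4R\varepsilon'$, because either $\lambda_i\ge1/R$ throughout or there are fewer than $2R$ agents. Take $\varepsilon'=\varepsilon/(8R)$. The transmitted values $s_i$ have norm at most $3$. ∎

The next lemma is what breaks the $\log N$ barrier. The agents first cancel their own noise by successive corrections, as in the Schalkwijk–Kailath scheme [16]. This stage is cheap but unreliable. Its failures show up in residuals that the agents know exactly. Large residuals are rare, so they can be reported at high amplitude, an idea familiar from feedback coding [17].

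**Lemma 7 (transfer).** *Let agents $1,\dots,m$ hold variables $v_i$ with $\|v_i\|\le V$. At cost $O((\log m+V^2)\log\log m)$ per agent, each agent $i>m$ can obtain*
$$Y_i=\bar v_m+\bar G_m-G_i+\epsilon_i .$$
*Here the $G_i$ are i.i.d. centered Gaussians with variance at most $1/3$, and*
$$\mathbf P\big(\max_i|\epsilon_i|>1\big)\le4me^{-m^2/16}.$$

*Proof.* Let $J=\lceil3\log_2m\rceil$. By hops, each agent first obtains $\hat v_i$ with $\|\hat v_i-\bar v_i\|\le2^{-J}$, at cost $O(V^2+\log m)$.

*Step 1: noise cancellation.* All agents take part in $J$ common rounds, with amplitudes $\alpha_i^j$ and noises $g_i^j$. Define
$$S_i^j=\sum_{l\le j}2^{-l}\alpha_i^l,\qquad G_i^j=\sum_{l\le j}2^{-l}g_i^l,\qquad\Gamma_i^j=G_i^j-\bar G_i^j .$$
After round $j$, let $t$ be the largest power of $2$ dividing $j$. Run a pass with
$$r_i=2^{j-t}(G_i^j-G_i^{j-t}),\qquad b_i=2^{j-t}(S_i^j-S_i^{j-t}),\qquad\varepsilon=2^{-3t}.$$
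This estimates $\Gamma_i^j-\Gamma_i^{j-t}$ with error at most $2^{-j-2t}$.

The binary expansion of $j$ splits $(0,j]$ into intervals $(j'-t,j']$ of this kind, with distinct lengths $t$ and $j-j'<t$. Adding their estimates gives $\hat\Gamma_i^j$ with
$$\|\hat\Gamma_i^j-\Gamma_i^j\|\le2^{-j}\sum_{t=1,2,4,\dots}2^{-t}\le2^{-j}.$$
With $\hat\Gamma_i^0=0$, choose $\alpha_i^{j+1}$ so that $S_i^{j+1}=\hat v_i-\hat\Gamma_i^j$. Then $\alpha_i^1=2\hat v_i$ and $\|\alpha_i^j\|\le10$ for $j\ge2$.

Consequently $\|b_i\|=O(1)$, except in the $O(\log J)$ passes that contain round $1$, where $\|b_i\|=O(1+V)$. The lengths $t$ sum to $O(J\log J)$. This gives the stated cost.

*Step 2: exact residuals.* Drop the superscript $J$, and put
$$Z_i=S_i+G_i,\qquad e_i=Z_i-\bar G_i-\bar v_i .$$
Since $e_i=(\hat v_i-\bar v_i)+(\Gamma_i^J-\hat\Gamma_i^{J-1})$, we have $\|e_i\|\le5\cdot2^{-J}$. Agent $i\ge2$ knows $Z_i-Z_{i-1}$ from its readings. Hence every agent knows exactly
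$$z_i:=n_ie_i-n_{i-1}e_{i-1}=\begin{cases}(i-1)(Z_i-Z_{i-1})+S_i-v_i,&i\le m,\\ m(Z_i-Z_{i-1}),&i>m,\end{cases}$$
and $\|z_i\|\le10m2^{-J}$.

*Step 3: reporting.* The agents relay the integers $R_i=\sum_{l\le i}\operatorname{round}(z_l)$. Each uses one round at amplitude $mR_i$, and the receiver divides by $m$ and rounds. A reception is wrong with probability at most $2e^{-m^2/16}$, and its error has norm $O(e^{-m^2/64})$. Since $|\operatorname{round}(z)|\le2|z|$, this stage costs $O(1+m^64^{-J})=O(1)$.

If every reception is correct, then $|R_i/m-e_i|\le1$ for all $i>m$. Put $Y_i=S_i-R_i/m$. The claim follows from the identity $S_i-e_i=\bar v_m+\bar G_m-G_i$. ∎

**Lemma 8 (broadcast).** *Let $N$ be large and $m$ as in Protocol 2. Suppose agent $m$ holds an integer $I$ with $|I|\le\log N$. Every later agent can obtain $\hat I_i$ with $|\hat I_i|\le\log N$ and $\mathbf P(\hat I_i\ne I)\le3/m$, at cost $O((1+\|I\|^2)\log m\log\log m)$.*

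*Proof.* Cut the later agents into blocks of $m$, the last possibly shorter. To *decode* means to take the nearest integer in $[-\log N,\log N]$. In the first block, relay $I$ by hops of error $1/(2m)$, decoding after each hop. The whole block is correct with probability at least $1-1/m$.

Put $\Lambda=6+2\sqrt{\log m}$. Each block transfers its values $v_i=\Lambda\hat I_i$ by Lemma 7, and the agents of the next block decode $Y_i/\Lambda$.

Call a transfer *regular* if all $|\epsilon_i|\le1$, if $|\bar G_m|\le1$, and if at most $2m^{3/4}$ receivers have $|G_i|\ge\sqrt{\log m}$. For a given receiver, the last event has probability at most $1/m$. By Hoeffding's inequality, a transfer is irregular with probability at most
$$4me^{-m^2/16}+2e^{-3m/2}+e^{-2\sqrt m}\le\frac1{mN}.$$

Suppose a transfer is regular and its sending block has $|\bar v_m-\Lambda I|\le1$. Every receiver with $|G_i|<\sqrt{\log m}$ then has $|Y_i-\Lambda I|<\Lambda/2$ and decodes correctly. The average of the receiving block, if it is complete, is within $4\Lambda m^{-1/4}\log N\le1$ of $\Lambda I$.

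Induction over the blocks gives the error probability $3/m$. Hence $\|v_i\|^2=O((1+\|I\|^2)\log m)$. Each agent takes part in at most two transfers, so Lemma 7 gives the cost. ∎

*Proof of Theorem 3.* For $i\le m$, step 1 estimates $y_i-y_0$ with error at most $1/m$.

Step 2 is Lemma 6, after a constant rescaling and with $N$ in place of $m$. For $i\ge m$ it gives $\|\hat r_i-r_i\|=O(m^{-1/2})$.

We have $\Delta(y_m-y_0)=r_m+b_m-r_0$. Since clipping is $1$-Lipschitz and $r_0$ is Gaussian, $\|\hat r_0-r_0\|=O(m^{-1/2})$ as well. The choice in step 3 is possible because $\kappa[k]$ has coefficient one in $(\Delta\kappa)[k]$. It gives $\|I\|=O(1)$ and, for large $N$, $|I|\le\log N$. Thus Lemma 8 applies.

For $i>m$, let $e_i=\eta_i-(y_i-y_0-\kappa)$. In the first $n$ periods of each frame of $T$ periods, $\|e_i\|\le1/N$. In the other periods,
$$\Delta e_i=(\hat r_i-r_i)-(\hat r_0-r_0)-\varepsilon_1(\hat I_i-I),$$
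which has norm $O(m^{-1/2}\log N)$. The eigenvalues of $A_h$ lie in the closed unit disc, so the impulse response of $\Delta^{-1}$ is $O((1+k)^{n-1})$. Throughout the frame, therefore,
$$\|e_i\|=O(T^nm^{-1/2}\log N)=o(1).$$
For large $N$, every component of $y_i-y_0$ is thus estimated with error at most $\varepsilon_1$ in every period. None of these error bounds depends on the size of the closed-loop signals.

The difference $x_i-x_0$ now obeys the stable loop of Lemma 1, driven by $w_i-w_0$ and by these measurement errors. Apart from the waveforms, its RMS value is at most $\sqrt2\gamma/4+O(\varepsilon_1)<\gamma/2$. The second moments of $y_i-y_0$, of $b_i$ and of the held inputs are bounded uniformly in $i$, $k$ and $N$.

Per period, steps 1 and 2 cost $O(\log m)$, and step 3 costs $O(\log m\log\log m)$. Step 4 costs $O(n\log N/T)=O(1)$ on average. Since $\log m=O(\log\log N)$, Lemma 2 gives the power bound.

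Shortening the slots does not affect this bound and makes the effect of the waveforms on the states arbitrarily small. Hence $\|x_i-x_0\|_{RMS}\le\gamma/2$ for all $i$, and the accuracy is $\gamma$. The last statement follows from Theorem 2. ∎

**Remark 2.** The constructions establish what is achievable in the model of [1], where measurements are exact and bandwidth is unlimited. The number of rounds per period grows with time in Protocol 1 and with $N$ in Protocol 2. We have not optimized the constants, and our $N_0$ is very large.

## IV. Examples

The example in [1] is a triple integrator with $E=B$ and $P_u=P_w=s^{-3}$. It satisfies Assumption 1 and is masked. No non-collaborative protocol solves Problem 1 for this agent. For small fixed $\gamma$, the least power on $\mathcal P_N$ behaves as follows.

| Protocol class | Least power |
|---|---|
| With localized information exchange | $O(1)$ |
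| Non-collaborative, unrestricted | $(\log\log N)^{1+o(1)}$ |
| Non-collaborative, LTI | at least of order $N$ |

Now add a second actuator that enters the second state equation. Then $P_u=(s^{-3}\;\;s^{-2})$, and the only possible factor $Q=(1\;\;s)$ is improper. The agent is no longer masked, so the exchange can be dropped.

The LTI bound is sharp in both $N$ and $\gamma$ for single integrators. Under $u_i=-\rho\zeta_i$, the vector $(\zeta_1,\dots,\zeta_N)$ has system matrix $-\rho(I-S)$ and noise covariance $2I-S-S^T$, where $S$ is the lower shift matrix. Its stationary covariance is $I/\rho$. Hence the power is $\rho$ and the squared accuracy is $N/\rho$, so $U=N/\gamma^2$.

## V. Conclusion

Under Assumption 1, localized information exchange is necessary for scale-free $H_2$ almost state synchronization with bounded control power exactly when the agent is masked. For masked agents with eigenvalues in the closed left half plane, reaching a small fixed error on a directed path without the exchange costs power $(\log\log N)^{1+o(1)}$. A factor $\log\log\log N$ still separates our upper and lower bounds. The necessity proof uses directed paths, and it makes no claim about undirected networks.

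## References

[1] Z. Liu, A. Saberi, A. A. Stoorvogel and D. Nojavanzadeh, "Scale-free $H_2$ almost state synchronization for homogeneous networks of non-introspective agents," arXiv:2006.01890, 2020.

[2] A. A. Stoorvogel, A. Saberi, M. Zhang and Z. Liu, "Solvability conditions and design for $H_\infty$ and $H_2$ almost state synchronization of homogeneous multi-agent systems," *European J. Control*, 2019.

[3] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel, "Scalable $\delta$-level coherent state synchronization of multi-agent systems in the presence of bounded disturbances," arXiv:2308.11959, 2023.

[4] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, "Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

[5] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

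[6] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, 2012.

[7] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[9] G. M. Lipsa and N. C. Martins, "Optimal memoryless control in Gaussian noise: A simple counterexample," *Automatica*, 2011.

[10] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Inform. Theory*, 2016; arXiv:1405.3629.

[11] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013; arXiv:1006.3028.

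[12] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Automat. Control*, 1972.

[13] A. Saberi, Z. Lin and A. A. Stoorvogel, "$H_2$ and $H_\infty$ almost disturbance decoupling problem with internal stability," *Int. J. Robust Nonlinear Control*, 1996.

[14] T. Lindvall, *Lectures on the Coupling Method*, Wiley, 1992.

[15] J. M. Wozencraft and I. M. Jacobs, *Principles of Communication Engineering*, Wiley, 1965.

[16] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I: No bandwidth constraint," *IEEE Trans. Inform. Theory*, 1966.

[17] Y.-H. Kim, A. Lapidoth and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Trans. Inform. Theory*, 2011.
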